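# Microscopic Dirac Spectra in Three Dimensions from Goldstone Supermanifolds of Bounded Non-Compact Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The partially quenched effective theories of three-dimensional QCD depend on the numbers of ghost quarks of positive and of negative mass. The smaller number is the rank of the non-compact sector of the Goldstone supermanifold. We ask how much of the microscopic spectrum of an otherwise arbitrary matrix ensemble is fixed by all partition functions of rank at most $q$, with no bound on the total number of ghosts. For a fixed even number of flavours and large $q$, they fix the joint law of the lowest $2q-O(\log^2q)$ eigenvalues up to a vanishing error in total variation. We construct an ensemble which reproduces all of them, but in which the limiting law of the lowest $2q+2$ eigenvalues is singular with respect to the random matrix law. Among ensembles with a density, the only local observables fixed exactly are those linear in the correlators of order at most $2q+1$. At rank zero, the partition functions with $N_f$ flavours are those of a randomly shifted lattice with $N_f/2$ vacancies.

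## 1. Introduction and Summary

The smallest Dirac eigenvalues of three-dimensional QCD with $N_f=2n$ flavours are expected to follow the unitary ensemble of random matrix theory [2]. Szabo [1] computed their correlators from partially quenched effective theories, extending the four-dimensional method of [3]. He observed that in three dimensions the signs of the ghost masses matter. With $n_v^+$ positive and $n_v^-$ negative masses, and $k=n_v^++n_v^-$, the Goldstone supermanifold is

$$
\frac{GL(2n+k|k)}{GL(n+n_v^+|n_v^+)\times GL(n+n_v^-|n_v^-)} . \tag{1.1}
$$

Its boson-boson sector is the symmetric space $U(n_v^+,n_v^-)/[U(n_v^+)\times U(n_v^-)]$. We call the rank $\min(n_v^+,n_v^-)$ of this space the *rank* of the theory. It counts the non-compact radial integrations. At rank zero the valence supersymmetry is unbroken.

In [1] the $\ell$-point correlator is obtained from a theory of rank $\ell$. Adding ghosts of the majority sign does not raise the rank, yet it constrains correlators of every order. One might therefore hope that some fixed rank gives the whole spectrum. We will show that the rank can be lowered to $\lfloor\ell/2\rfloor$ and no further, and that asymptotically each unit of rank fixes two eigenvalues.

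To obtain exact identities at finite volume we use the circular form of the matrix model. Identify $\mathbb T_N=\mathbb R/\pi N\mathbb Z$ with $(-\pi N/2,\pi N/2]$. An *ensemble* is a sequence of probability laws for $N$ unfolded eigenvalues $X=\{u_1,\dots,u_N\}$ in $\mathbb T_N$. Put

$$
s(u)=N\sin\frac uN,\qquad \xi(z)=\prod_{j=1}^Ns(z-u_j).
$$

The partially quenched partition functions are

$$
Z_{n,k}(z;w)=\mathbb E\,\frac{\xi(z_1)\cdots\xi(z_{2n+k})}{\xi(w_1)\cdots\xi(w_k)},\qquad z_i\in\mathbb C,\quad w_j\notin\mathbb R. \tag{1.2}
$$

The arguments are $i$ times the unfolded masses, so $n_v^\pm$ count the $w_j$ in the upper and lower half-planes. If $T$ is the unitarily invariant Hermitian matrix with eigenvalues $\tan(u_j/N)$, then

$$
\xi(z)=\Big(N\cos\frac zN\Big)^N\,\frac{\det(\tan\frac zN-T)}{\det(1+T^2)^{1/2}} .
$$

Thus $\xi$ is a fermion determinant with a Pauli–Villars factor.

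A subscript $0$ will denote the circular unitary ensemble (CUE), with density $C_N\Delta^2$, where $\Delta=\prod_{i<j}s(u_i-u_j)$. Its normalized partition functions have the same microscopic limits as those of the Gaussian ensemble, namely the finite volume integrals over (1.1) [1, 4]. We use this fact only to interpret the results.

For sea quark masses $\pm\omega_1,\dots,\pm\omega_n$ with $\omega_i\ge0$, let $\langle\cdot\rangle$ be the normalized average with weight $\prod_i|\xi(i\omega_i)|^2$. A *microscopic spectrum* is a limit point, as $N\to\infty$, of the law of $X$ under this average, with the vague topology on configurations. For the CUE the limit is the *random matrix spectrum*, whose correlators $\rho_\ell$ are those of [1]. "Lowest" means nearest to the origin.

An ensemble is **$q$-exact** if (1.2) equals its CUE value for every $N$, every $n\le N$, every $k$ and all arguments of rank at most $q$. It is **$q$-consistent**, at given sea masses, if

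$$
\Big\langle\prod_{j=1}^k\frac{\xi(z_j)}{\xi(w_j)}\Big\rangle-\Big\langle\prod_{j=1}^k\frac{\xi(z_j)}{\xi(w_j)}\Big\rangle_0\longrightarrow0 \tag{1.3}
$$

locally uniformly in $z$, for every $k$ and every $w$ of rank at most $q$. Exactness implies consistency.

The main example and its converse are as follows.

**Theorem 1.** *For every $q\ge0$ there is a $q$-exact ensemble, invariant under parity $u\mapsto-u$, with the following property. For every $n$ and all sea masses, each microscopic spectrum almost surely lies in a random additive subgroup of $\mathbb R$ with $2q+2$ generators, one of which is $\pi/3$. The joint law of its lowest $2q+2$ eigenvalues is singular with respect to the random matrix law.*

**Theorem 2.** *In a $q$-consistent ensemble the correlation measures of order $\ell\le2q+1$ converge vaguely to $\rho_\ell$. Moreover, there are $C,c>0$, depending only on $n$, such that the following holds for $q\ge2$ and integers $C\log^2q\le d<2q$. In each microscopic spectrum, the joint law of the lowest $2q-d$ eigenvalues is within $e^{-cd^2/\log q}$ of the random matrix law in total variation.*

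We next classify the quantities that are fixed exactly. A *local observable* is a measurable function $A$ of $X\cap J$, for a bounded interval $J$, with $|A|\le C^{1+|X\cap J|}$ for some $C$. By Möbius inversion it has a unique expansion

$$
A(X)=\sum_{S\subset X\cap J}A_{|S|}(S). \tag{1.4}
$$

**Theorem 3.** *Fix $q$, the sea masses and a real local observable $A$.*

*(a) If $A_\ell=0$ almost everywhere for all $\ell\ge2q+2$, then $\langle A\rangle=\langle A\rangle_0$ for large $N$ in every $q$-exact ensemble with a density.*

*(b) Otherwise there is a $q$-exact ensemble, with density between $\frac12$ and $\frac32$ times that of the CUE, in which $\langle A\rangle-\langle A\rangle_0$ has a non-zero limit.*

The indicator that $J$ is empty has $A_\ell=(-1)^\ell$. So no bounded rank fixes exactly the gap probability of any interval, or the distribution function of the smallest $|u_j|$ at any positive argument.

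At rank zero there is a simple and much more drastic example. For distinct masses put

$$
f_i(u)=\frac{\sinh(\omega_i-iu)}{\omega_i-iu},\qquad G_{ij}=\frac{\sinh(\omega_i+\omega_j)}{\omega_i+\omega_j}.
$$

**Theorem 4.** *For each $n$ there is an ensemble whose rank zero partition functions with $2n$ sea flavours equal those of the CUE, for all $N$ and $k$. For distinct $\omega_i$, its microscopic spectrum is the lattice $\theta+\pi\mathbb Z$, with $\theta$ uniform modulo $\pi$, with exactly $n$ sites removed. Given $\theta$, the set of vacancies $\{h_1,\dots,h_n\}$ has probability*

$$
\big|\det[f_i(h_j)]\big|^2\big/\det G. \tag{1.5}
$$

The unlimited supply of ghosts does impose one restriction at every order: the first deviation from random matrix theory cannot decay too quickly. Let $W\ge0$ be non-decreasing on $[0,\infty)$. Call a signed measure $\delta$ on $\mathbb R^\ell$ *$W$-localized* if $\int\exp\big(\sum_jW(|u_j|)\big)\,d|\delta|<\infty$.

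**Theorem 5.** *Fix the sea masses. Consider $0$-consistent ensembles with $\sup_N\langle(\sum_j(1+u_j^2)^{-1})^\ell\rangle<\infty$, whose correlation measures converge vaguely to $\rho_j$ for $j<\ell$, and to $\rho_\ell+\delta$ at order $\ell$, where $\delta$ is $W$-localized.*

*(a) If $\int_1^\infty W(t)\,t^{-2}dt=\infty$, then $\delta=0$.*

*(b) If the integral converges, then for every $q$ there is such an ensemble which is $q$-exact, with $\ell=2q+2$ and $\delta\ne0$.*

These theorems concern what the partition functions imply for a general positive measure. We do not claim that a Yang–Mills measure produces any of the examples. We also do not locate the transition inside the window of width $O(\log^2q)$ left by Theorems 1 and 2.

Halasz and Verbaarschot noted that the one-flavour sum rules do not distinguish the three chiral ensembles [5]. The closest constructions to ours are the lattice ensembles of Tao and of Lagarias and Rodgers [6], from which we take the idea of sampling a band-limited density. These reproduce band-limited correlations and products of characteristic polynomials, but Rodgers and Vallabhaneni showed that ratios distinguish them from the CUE [7]. Our examples reproduce ratios with arbitrarily many denominators.

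The role of non-compact symmetry goes back to Schäfer and Wegner, and the insensitivity of one-sided resolvent averages for quenched, stationary spectra is known [8]. Theorem 4 extends this insensitivity to dynamical quarks, where the density oscillates. Ratios of unrestricted rank do determine the spectrum, a fact used in the recent characterization by loop equations [9]. Akemann and Damgaard obtained individual eigenvalue distributions from the effective theory by inclusion-exclusion and observed rapid convergence [10]. Theorem 2 quantifies that expansion, and Theorem 1 shows that no other use of the same data reaches asymptotically further in total variation.

Section 2 derives a selection rule on which all the examples rest. Section 3 treats rank zero, and section 4 completes the proofs of Theorems 1 and 2. Sections 5 and 6 prove Theorems 3 and 5. Two technical estimates are left to the appendices.

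## 2. Partition Functions of Bounded Rank

### 2.1 Random Matrix Spectrum

We use standard facts on determinantal processes [11]. Let $M=N+n$, and let $V_M$ be the span of the functions $e^{i(2j-M+1)u/N}$, $0\le j<M$. Its reproducing kernel in $L^2(\mathbb T_N)$ is

$$
D_M(u,v)=\frac{\sin(M(u-v)/N)}{\pi\,s(u-v)} .
$$

The unquenched CUE density is the squared modulus of a Slater determinant. It is therefore determinantal, and its kernel $K_N$ projects onto the functions in $V_M$ that vanish at $i\omega_1,\dots,i\omega_n$, with multiplicity.

The kernel $D_M$ tends to the sine kernel locally uniformly on $\mathbb C^2$, and the $n$ vanishing conditions stay independent in the limit. Hence $K_N\to K$ locally uniformly, where $K$ is the sine projection minus a projection of rank $n$. For distinct masses,

$$
\pi K(u,v)=\frac{\sin(u-v)}{u-v}-\sum_{i,j}f_i(u)\,(G^{-1})_{ij}\,\overline{f_j(v)} . \tag{2.1}
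$$

The correlators $\rho_\ell=\det[K(u_i,u_j)]$ are the ratios of determinants in [1], written as Schur complements. Since $K_N(u,u)\le M/\pi N$, Hadamard's inequality shows that the finite volume correlators satisfy

$$
0\le\rho^N_\ell\le1\quad(n\le N),\qquad\rho_\ell^N\to\rho_\ell . \tag{2.2}
$$

We write $\mathbf P$ and $\mathbf E$ for the limiting process.

### 2.2 Selection Rule

The CUE integrand of (1.2) is

$$
F=C_N\Delta^2\prod_{j=1}^NR(u_j),\qquad R(u)=\frac{\prod_{i=1}^{2n+k}s(z_i-u)}{\prod_{j=1}^ks(w_j-u)} .
$$

Put $\Omega=2(N+n-1)/N$, so that $\Omega<4$ when $n\le N$. Frequencies on $\mathbb T_N$ lie in $2\mathbb Z/N$.

**Lemma.** *Suppose that $p>n_v^+$ and $\tau_1,\dots,\tau_p>\Omega$, or that $p>n_v^-$ and $\tau_1,\dots,\tau_p<-\Omega$. Then for all real values of the remaining eigenvalues,*

$$
\int_{\mathbb T_N^p}F\,e^{i(\tau_1u_1+\dots+\tau_pu_p)}\,du_1\cdots du_p=0 . \tag{2.3}
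$$

*Proof.* Consider the first case. By continuity we may take the $w_j$ distinct modulo $\pi N$. In each variable, $F$ is periodic and meromorphic, with at most simple poles at the $w_j$, and it is $O(e^{\Omega|\operatorname{Im}u|})$ at infinity.

Shift the $u_1$ contour to $+i\infty$. This gives a sum of residues at the $w_j$ in the upper half-plane. In the residue at $w_j$, the factors $s(u_i-w_j)^2$ from $\Delta^2$ cancel the pole at $w_j$ in every other variable, and the growth bound is unchanged. Each integration thus uses up one pole. After $n_v^+$ integrations none is left, so the next integral vanishes. In the second case shift the contours downwards. ∎

At rank at most $q$, a term therefore vanishes if $q+1$ eigenvalues carry frequencies above $\Omega$ and another $q+1$ carry frequencies below $-\Omega$. This remains true after multiplication by any bounded function of the other eigenvalues. When $k=0$, a single frequency with $|\tau|>\Omega$ suffices.

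### 2.3 Correlators of Order at Most $2q+1$

Let $\tilde X\subset\mathbb R$ be the periodic extension of $X$. The partial fraction expansion of the cotangent gives

$$
-\operatorname{Im}\frac{\xi'(w)}{\xi(w)}=\sum_{x\in\tilde X}\frac{\operatorname{Im}w}{|x-w|^2}. \tag{2.4}
$$

A product of $\ell$ such expressions is a linear combination of $z$-derivatives of the ratios in (1.3), with $\ell$ ghosts. These have rank at most $\lfloor\ell/2\rfloor$.

On $(\mathbb R\cup\{\infty\})^\ell$ consider the positive measure

$$
\mu_N=\Big\langle\Big(\sum_{x\in\tilde X}\frac{\delta_x}{1+x^2}\Big)^{\otimes\ell}\Big\rangle , \tag{2.5}
$$

and its CUE counterpart $\mu_{N,0}$, whose mass is bounded by (2.2). The functions $(1+x^2)\operatorname{Im}w/|x-w|^2$, $\operatorname{Im}w>0$, are the Poisson kernels of the disc. They include the constant $1$ and span a dense subspace of $C(\mathbb R\cup\{\infty\})$.

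For $\ell\le2q+1$, consistency therefore implies that $\mu_N$ has bounded mass and that $\mu_N-\mu_{N,0}\to0$ weakly. The terms with coinciding eigenvalues involve lower order correlation measures and can be removed by induction. This proves the first assertion of Theorem 2.

For a $q$-exact ensemble the same argument gives equality of these correlation measures at each $N\ge n$. Together with (1.4), this proves Theorem 3(a).

## 3. Unbroken Valence Supersymmetry

We begin with Theorem 4, where the mechanism is simplest. Let $\sigma_\theta$ give mass $\pi N/M$ to each of the $M=N+n$ points of $\theta+(\pi N/M)\mathbb Z$ in $\mathbb T_N$. By Poisson summation,

$$
\sigma_\theta(du)=\sum_{m\in\mathbb Z}e^{2imM(u-\theta)/N}\,du .
$$

Define the ensemble by averaging $C_N\Delta^2\prod_j\sigma_\theta(du_j)$ over uniform $\theta$.

Insert the Fourier series in (1.2). The result converges absolutely because $F$ is smooth. The average over $\theta$ retains the integer vectors with $\sum_jm_j=0$. Any non-zero such vector has both a positive and a negative entry. Since $2M/N>\Omega$, its contribution vanishes at rank zero by the Lemma. The zero vector gives the CUE value. The same argument without determinants shows that the total mass is one.

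For $k=0$ every non-zero vector drops out before the average is taken. Hence $\theta$ remains uniform in the unquenched measure.

Restriction to the lattice is a unitary map from $V_M$ onto $L^2(\sigma_\theta)$. Given $\theta$, the occupied sites are thus determinantal with kernel $(\pi N/M)K_N$. The vacancies have the complementary kernel $(\pi N/M)(D_M-K_N)$, of rank $n$. By (2.1), their probabilities converge to (1.5).

The sampling identity $\sum_{h\in\theta+\pi\mathbb Z}f_i(h)\overline{f_j(h)}=G_{ij}$ and the Cauchy–Binet formula show that the numbers (1.5) sum to one. So no vacancy escapes to infinity, and Theorem 4 follows. ∎

For example, with two flavours the site $u$ is vacant with probability $2\omega|f_1(u)|^2/\sinh2\omega$. The density is then

$$
\rho_1(u)=\frac1\pi\left(1-\frac{\omega}{u^2+\omega^2}\,\frac{\cosh2\omega-\cos2u}{\sinh2\omega}\right),
$$

which is the massive random matrix density of [1, 2], including its oscillations. Yet for every $n$ the spacings of this spectrum belong to $\{\pi,2\pi,\dots,(n+1)\pi\}$, and its number variance is bounded.

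## 4. The Lowest Dirac Eigenvalues

### 4.1 A Singular Spectrum

To prove Theorem 1 we place each eigenvalue on its own shifted lattice, and take the shifts to be values of a random polynomial. Polynomials are the classical source of limited independence. Here we need a stronger property, the neighbourliness of the moment curve [12].

#### Construction

For integers $a\in(-N/2,N/2]$ let

$$
\varphi_a(u)=\frac{\sin^2u}{s(u-\pi a)^2}.
$$

These Fejér kernels are non-negative and have frequencies in $(-2,2)$. They satisfy $\sum_a\varphi_a=1$ and $\int\varphi_a\,du=\pi$. We use them to attach to each eigenvalue a label $a$ near $u/\pi$.

Given labels $a_1,\dots,a_N$, order the indices by increasing $|a_j|$, breaking ties by $j$. Let $t_j\in\{1,\dots,N\}$ be the position of $j$ in this order. The $t_j$ are distinct and depend only on the labels.

Let $\alpha_0,\dots,\alpha_{2q}$ be independent and uniform modulo $2\pi$, and put $\vartheta(t)=\sum_i\alpha_it^i$. Define

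$$
c_\vartheta(du)=\frac\pi3\sum_{x\in\mathbb T_N:\ 6x\equiv\vartheta\ (2\pi)}\delta_x(du)=\sum_{m\in\mathbb Z}e^{im(6u-\vartheta)}\,du .
$$

The ensemble is the law of the unordered spectrum under the positive measure

$$
C_N\,\Delta^2\sum_{a_1,\dots,a_N}\mathbb E_\alpha\prod_{j=1}^N\varphi_{a_j}(u_j)\,c_{\vartheta(t_j)}(du_j). \tag{4.1}
$$

It is parity invariant, as one sees by reversing the signs of $u$, $\alpha$ and the labels modulo $N$.

#### Partition Functions

Fix the labels and expand in Fourier series as in section 3. The average over $\alpha$ retains exactly the vectors $m\in\mathbb Z^N$ for which

$$
\sum_jm_jQ(t_j)=0\quad\text{for all polynomials }Q\text{ of degree at most }2q. \tag{4.2}
$$

A non-zero solution has entries of both signs, by the choice $Q=1$. Suppose it had at most $q$ positive entries. Then $Q(t)=\prod_{m_j>0}(t-t_j)^2$ would be admissible, and it would make the sum in (4.2) strictly negative. Hence there are at least $q+1$ positive entries, and likewise at least $q+1$ negative ones.

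All frequencies of $\varphi_{a_j}(u)e^{6im_ju}$ exceed $4$ if $m_j>0$, and lie below $-4$ if $m_j<0$. For $n\le N$ and rank at most $q$, the Lemma therefore eliminates every $m\ne0$. Summing the remaining term over the labels gives the CUE value. Thus (4.1) has mass one and is $q$-exact.

#### Microscopic Limit

We must check that the lattice constraints survive as $N\to\infty$. Work with the unquenched joint law of eigenvalues, labels and $\alpha$.

Repeat the last calculation with $k=0$ and an extra smooth function of one eigenvalue $u_j$. Every non-zero solution of (4.2) has a non-zero entry at some other index, so it still drops out. The mean density of pairs $(u_j,a_j)$ is therefore $\rho_1^N(u)\varphi_a(u)\le\varphi_a(u)$. In particular the spectra are tight.

Let $B\ge L\ge1$ be integers. The mean number of labels with $|a_j|\le B$ is at most $\pi(2B+1)$. The mean number of indices with $|u_j|<L$ and $|a_j|>B$ is at most $CL/B$, because $\varphi_a(u)\le C/a^2$ in that range. If $|a_j|\le B$, then $t_j$ is at most the number of labels of modulus at most $B$.

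By Markov's inequality, with probability at least $1-C'L/B$, uniformly in $N$,

$$
6u\in\{\vartheta(1),\dots,\vartheta(B^2)\}+2\pi\mathbb Z\qquad\text{for all }u\in X\cap(-L,L). \tag{4.3}
$$

This is a closed condition on $(\alpha,X)$, so the bound passes to every joint limit point. Since $\alpha$ ranges over a compact space, each microscopic spectrum is the marginal of such a limit point. Letting $B\to\infty$ and then $L\to\infty$, we find that almost surely

$$
X\subset\frac\pi3\,\mathbb Z+\frac{\alpha_0}6\,\mathbb Z+\dots+\frac{\alpha_{2q}}6\,\mathbb Z .
$$

Any $2q+2$ eigenvalues, together with $\pi$, are then linearly dependent over $\mathbb Q$. They lie on a fixed countable union of hyperplanes in $\mathbb R^{2q+2}$. The random matrix law has a density and gives this set probability zero. This proves Theorem 1. ∎

### 4.2 The Eigenvalues Which Are Fixed

We now finish the proof of Theorem 2. Let $P$ be a microscopic spectrum of a $q$-consistent ensemble. By section 2.3, local eigenvalue counts have bounded moments of order $2q+1$. Uniform integrability then shows that $P$ has correlators $\rho_\ell$ for all $\ell\le2q$.

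Put

$$
p=2q,\qquad D=\lfloor d/2\rfloor,\qquad t=p-D,\qquad J=[-\pi t/2,\pi t/2],\qquad\nu=|X\cap J| .
$$

The mean $\beta$ of $\binom\nu p$ is the same under $P$ and $\mathbf P$.

For $\ell<p$ and integers $a\ge0$, the Bonferroni inequality reads

$$
\Big|\mathbf 1_{a=0}-\sum_{j<p-\ell}(-1)^j\binom aj\Big|\le\binom a{p-\ell}.
$$

Take $a=\nu-\ell$, multiply by a function $0\le g(S)\le1$, and sum over the $\ell$-point subsets $S$ of $X\cap J$. The mean of the truncated sum depends only on correlators of order below $p$. The error is at most $\binom\nu\ell\binom{\nu-\ell}{p-\ell}=\binom p\ell\binom\nu p$. So the means of $g(X\cap J)\mathbf 1_{\nu=\ell}$ under the two laws differ by at most $2\binom p\ell\beta$.

Let $E$ be an event concerning the lowest $p-d$ eigenvalues. When $\nu\ge p-2D$ it is decided by $X\cap J$. Summing over $p-2D\le\ell<p$ and using $\mathbf P(\nu\ge p)\le\beta$ gives

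$$
\mathbf P(E)-P(E)\le\mathbf P(\nu<p-2D)+2(p+1)^{2D}\beta . \tag{4.4}
$$

Applying this also to the complement of $E$ bounds the total variation distance.

By enlarging $C$ we may assume that $q$ and $D$ are large in terms of $n$. Appendix A shows that, with $\Lambda=\frac2{\pi^2}\log(50t+25)$ and $\varepsilon_j=p^je^{-j^2/2\Lambda}$,

$$
\mathbf P(\nu<p-2D)\le\varepsilon_{D-n},\qquad\beta\le\sum_{j\ge D}p^j\varepsilon_j . \tag{4.5}
$$

The right side of (4.4) is thus at most $\varepsilon_{D-n}+2\sum_{j\ge D}p^{5j}e^{-j^2/2\Lambda}$. Since $\Lambda=O(\log q)$, this is at most $e^{-cd^2/\log q}$ once $d\ge C\log^2q$. ∎

## 5. Local Observables

### 5.1 Bounded Deformations

We prove Theorem 3(b) with a second family of examples. Put $r=2q+2$. Let $b\not\equiv0$ be an entire function of exponential type at most $2$ with

$$
0\le b(u)\le\frac1{4(1+u^2)}\qquad(u\in\mathbb R), \tag{5.1}
$$

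for example $\sin^2u/(8u^2)$. Its periodization $b_N$ on $\mathbb T_N$ has frequencies in $[-2,2]$. On the fundamental domain, $b_N\le\min\{\frac12,\,C/(1+u^2)\}$ and $b_N\to b$ pointwise.

Choose a phase $\gamma$, and a measurable function $g$ of the configuration in $J$ with $|g|\le1$. Choose $\tau\in\mathbb R^r$ in the open set

$$
\tau_1,\dots,\tau_{q+1}>7,\qquad\tau_{q+2},\dots,\tau_r<-7, \tag{5.2}
$$

and let $\tau^N$ be a nearest point of $(2\mathbb Z/N)^r$. Define

$$
h_N(X)=\frac1{r!}\sum_y\cos(\gamma+\tau^N\!\cdot y)\,g(X\setminus y)\prod_{i=1}^rb_N(y_i)\prod_{x\in X\setminus y}\big(1-b_N(x)\big),
$$

where $y$ runs over ordered $r$-tuples of distinct eigenvalues.

Without the cosine and $g$, this is the probability of selecting exactly $r$ points when each $x$ is selected independently with probability $b_N(x)$. Hence $|h_N|\le1$.

Expand the cosine into exponentials. In every term, $q+1$ of the $y_i$ carry frequencies above $4$ and $q+1$ carry frequencies below $-4$. The other factors do not depend on $y$. By the Lemma, $(1+h_N/2)\,C_N\Delta^2$ is a $q$-exact probability density. For it,

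$$
\langle A\rangle-\langle A\rangle_0=\tfrac12\langle h_NA\rangle_0 .
$$

Extend each $A_\ell$ by zero outside $J^\ell$ and insert (1.4). If $S$ omits some $y_i$, then the integral over $y_i$ vanishes, by the Lemma with $k=0$. We may therefore replace $A$ by

$$
A'(y,X\setminus y)=\sum_{S\subset X\setminus y}A_{r+|S|}(y\cup S),
$$

which vanishes unless $y\in J^r$.

The quantity being averaged now has the form $\Phi_N(X\cap J)\prod_{x\in X\setminus J}(1-b_N(x))$, where $\Phi_N$ converges pointwise and $|\Phi_N|\le C^{1+|X\cap J|}$. Expand both factors over subsets. By (2.2), the term with $i$ points inside $J$ and $j$ outside is dominated by a fixed function of integral at most $C_1^{1+i+j}/(i!\,j!)$. Dominated convergence gives

$$
\lim_{N\to\infty}\big(\langle A\rangle-\langle A\rangle_0\big)=\frac1{2\,r!}\,\mathbf E\sum_y\cos(\gamma+\tau\cdot y)\,g(X\setminus y)\,A'(y,X\setminus y)\prod_ib(y_i)\prod_{x\in X\setminus y}\big(1-b(x)\big). \tag{5.3}
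$$

The last product is almost surely positive, since $b\le\frac14$ and $\mathbf E\sum_xb(x)<\infty$. The right side of (5.3) has the form

$$
\operatorname{Re}\Big(e^{i\gamma}\int_{J^r}e^{i\tau\cdot y}\,\Psi(y)\,dy\Big), \tag{5.4}
$$

where $\Psi$ is integrable and independent of $\gamma$ and $\tau$.

### 5.2 Non-Vanishing

Let $\ell\ge r$ be the least order for which $A_\ell$ is not almost everywhere zero. Take $g$ supported on configurations with exactly $\ell-r$ points in $J$. Then

$$
\Psi(y)=\int_{J^{\ell-r}}g(x)\,A_\ell(y,x)\,\chi(y,x)\,dx . \tag{5.5}
$$

Up to a positive constant, $\chi$ is the density for finding exactly the points $(y,x)$ in $J$, weighted by the two products in (5.3). It is symmetric in $x$.

We claim that $\chi>0$ almost everywhere. The restriction $K_J$ has norm less than one, because it is compact and no non-zero entire function is supported in $J$. The unweighted density is $\det(1-K_J)\det[\mathcal L(u_i,u_j)]$, with $\mathcal L=K_J(1-K_J)^{-1}\ge K_J$ [11]. It is therefore at least $\det(1-K_J)\,\rho_\ell$. The functions $\rho_\ell$ and $b$ are analytic and not identically zero, and the claim follows.

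If (5.5) vanished for every bounded symmetric $g$, then $A_\ell\chi$ would vanish almost everywhere. So we can choose $g$ with $\Psi\ne0$. Since $\Psi$ has compact support, its Fourier transform is entire and cannot vanish on the open set (5.2). A suitable choice of $\tau$ and $\gamma$ makes (5.4) non-zero. This proves Theorem 3(b). ∎

If $A$ is even under parity, averaging the ensemble with its mirror image gives a parity invariant example.

## 6. Range of the Deviations

We first prove Theorem 5(a). By the moment hypothesis, the measures (2.5) have bounded mass. Since the lower correlators agree in the limit, $\mu_N-\mu_{N,0}$ tends to $\delta/\prod_j(1+u_j^2)$ on continuous functions vanishing at infinity.

The sum $\sum_{x\in\tilde X}(w-x)^{-3}=\frac12(\xi'/\xi)''(w)$ is a polynomial in the ratios $\xi^{(i)}(w)/\xi(w)$. Products of such sums with all $\operatorname{Im}w_j<0$ are thus controlled by (1.3) at rank zero. It follows that

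$$
\int\prod_{j=1}^\ell(w_j-u_j)^{-3}\,d\delta(u)=0\qquad(\operatorname{Im}w_j<0).
$$

Here $(w-u)^{-3}$ is a constant multiple of $\int_0^\infty\tau^2e^{i\tau(u-w)}d\tau$. By uniqueness of Laplace transforms, $\hat\delta(\tau)=\int e^{i\tau\cdot u}d\delta$ vanishes when all $\tau_j>0$.

Fix $\tau_2,\dots,\tau_\ell>0$ and integrate out $u_2,\dots,u_\ell$ against the corresponding exponentials. The resulting finite measure in $u_1$ has a Fourier transform that vanishes on a half-line. By the theorem of F. and M. Riesz and the logarithmic integrability of Hardy class functions [13], it has a density $\psi$, and either $\psi=0$ or

$$
\int\frac{\log|\psi(u)|}{1+u^2}\,du>-\infty .
$$

But $\log|\psi|+W(|u|)\le|\psi|\,e^{W(|u|)}$, and the right side is integrable. The second alternative would then force $\int W(|u|)(1+u^2)^{-1}du<\infty$. Hence $\psi=0$, which removes the restriction on $\tau_1$. Repeating the argument in each variable gives $\delta=0$.

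For part (b), Appendix B provides a function $b$ as in section 5.1 with $b(u)\le e^{-W(|u|)}/[4(1+u^2)]$. Use the ensemble of that section with $g=1$ and $\gamma=0$. The moment bound holds because its density is at most $\frac32$ times that of the CUE. Its correlators of order below $r$ agree with the CUE by section 2.3.

Applying (5.3) to observables whose only non-zero coefficient is $A_r$ gives

$$
d\delta(y)=\tfrac12\,H(y)\,\tilde\rho_r(y)\prod_{i=1}^rb(y_i)\,dy .
$$

Here $H$ is the average of $\cos(\tau\cdot y)$ over permutations of $y$, and $\tilde\rho_r$ is the $r$-point correlator weighted by $\prod_{x\in X\setminus y}(1-b(x))$. We have $0<\tilde\rho_r\le1$ almost everywhere, $|H|\le1$ and $H(0)=1$. So $\delta$ is non-zero and $W$-localized. ∎

## Appendix A. Counting Estimates

Let $\lambda_1>\lambda_2>\cdots$ be the eigenvalues of the kernel $\sin(u-v)/\pi(u-v)$ on an interval of length $\pi t$, with $t$ a positive integer. Corollary 3 of Karnik, Romberg and Davenport [14] states, in this notation, that

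$$
\lambda_{t+i}\le10\,e^{-(i-7)/\Lambda}\quad(i\ge1),\qquad1-\lambda_{t+1-i}\le10\,e^{-(i-7)/\Lambda}\quad(1\le i\le t). \tag{A.1}
$$

The operator $K_J$ is this kernel minus a positive operator of rank at most $n$. Its eigenvalues therefore satisfy $\lambda_{j+n}\le\kappa_j\le\lambda_j$. Under $\mathbf P$, the count $\nu$ is a sum of independent Bernoulli variables with means $\kappa_j$ [11].

Let $e_j$ denote the elementary symmetric functions, and put $\eta=e^{-1/\Lambda}$. Euler's identity gives

$$
e_j(\eta,\eta^2,\dots)=\frac{\eta^{j(j+1)/2}}{\prod_{i=1}^j(1-\eta^i)}\le\frac{\eta^{j^2/2}}{(1-\eta)^j}.
$$

For large $p$ we have $10e^{7/\Lambda}/(1-\eta)\le p$. Then (A.1) implies

$$
e_j(\kappa_{t+1},\kappa_{t+2},\dots)\le\varepsilon_j,\qquad e_j(1-\kappa_1,\dots,1-\kappa_{t-n})\le\varepsilon_j .
$$

If $\nu<p-2D=t-D$, then at least $D-n$ of the first $t-n$ Bernoulli variables vanish. A union bound gives the first estimate in (4.5). The second follows from

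$$
\beta=e_p(\kappa_1,\kappa_2,\dots)\le\sum_{j=D}^p\binom t{p-j}\varepsilon_j,\qquad\binom t{p-j}=\binom t{j-D}\le p^j .
$$

## Appendix B. Band-Limited Envelopes

We recall the classical construction of Paley and Wiener [13]. Suppose that $\int_1^\infty W(t)t^{-2}dt<\infty$. For $j\ge1$ let $x_j=\inf\{t\ge1:W(t)\ge j\}$, omitting any infinite values. Then

$$
\sum_j\frac1{x_j}=\int_1^\infty\frac{\#\{j:x_j<t\}}{t^2}\,dt\le\int_1^\infty\frac{W(t)}{t^2}\,dt .
$$

For large $j_0$, the product

$$
\phi(u)=\prod_{j\ge j_0}\frac{\sin(eu/x_j)}{eu/x_j}
$$

is thus entire of type at most $\frac12$, with $\phi(0)=1$. On the real line every factor has modulus at most one, and those with $x_j\le|u|$ have modulus at most $1/e$. Hence $|\phi(u)|\le Ce^{-W(|u|)}$. A small positive multiple of $\phi(u)^2\sin^2(u/2)/u^2$ is the function $b$ required in section 6.
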